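# Subspace segmentation in Gaussian noise at a nearly optimal noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic data from a union of independent subspaces can be segmented exactly from its reduced row echelon form, provided there is no noise. We extend this conclusion to data observed in Gaussian noise. A polynomial-time algorithm finds the number of subspaces, their dimensions and every label. Up to logarithmic factors, it requires that the noise not obscure the smallest singular value of the data, and that every way of splitting a cluster be statistically significant when examined on its own. The data need not be random or incoherent, and $d+1$ points in dimension $d$ suffice. For a bounded number of subspaces, the condition on splits is optimal up to logarithmic factors, even among algorithms with unlimited running time.

*Keywords:* Subspace segmentation; Data clustering; Gaussian noise; Graph cuts

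## 1. Introduction

Motion trajectories and images under varying illumination are often modeled by a union of subspaces $\bigcup_{i=1}^M S_i\subset\mathbb R^D$. Given a matrix $\mathbf W=[w_1\cdots w_N]$ of points from such a union, the segmentation problem is to recover

1. the number $M$,
2. the dimensions $d_i=\dim S_i$,
3. a basis of each $S_i$,
4. the partition of the points among the subspaces.

For independent subspaces, factorization methods go back to Costeira and Kanade [2] and Gear [3]. Aldroubi and Sekmen [1, Theorem 3.7] proved that the zero pattern of $\operatorname{rref}(\mathbf W)$ solves all four tasks for noiseless generic data. For Gaussian noise they proposed thresholding and estimated the errors in the entries, but did not prove a recovery theorem.

Other approaches use similarity matrices [4,5], low-rank representation [6], sparse representation [7–9], thresholded correlations [10] and vector space decomposition [11]. The guarantees in [9,10] assume random points. For deterministic points and random noise, the closest result is that of Wang and Xu [7]. It excludes false connections when the noise is small compared with the gap between an inradius and an incoherence parameter. Wang, Wang and Singh [8] obtain exact clusters under an additional restricted eigenvalue condition. These sparse methods also apply to some dependent subspaces, which we do not consider.

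### 1.1. Paper contributions

- We prove exact segmentation under the hypotheses of [1, Theorem 3.7], in the Gaussian noise model of [1], up to an explicit noise level (Theorem 3.1). A cluster has exponentially many splits, but we pay only logarithmic factors for handling all of them.
- We construct an essentially unbiased estimate of the projector onto the row space of $\mathbf W$ (Section 3.2). We also give an algorithm that finds the components of a graph whose individual edge weights may lie far below the noise (Section 4).
- We prove a lower bound that matches up to logarithms when $M$ is bounded (Theorem 5.1).
- For two clusters of $d+1$ unit vectors forming regular simplices, we tolerate noise of length $1/\operatorname{polylog}d$ per point. The guarantees in [7,8], and any guarantee against arbitrary bounded noise, stop at $O(1/d)$ (Section 5.2).

Several tools are borrowed: Gaussian cloning [12], bias reduction by products of independent estimates (see [13]), matrix concentration relative to a Laplacian [14], and recursive decomposition along sparse cuts [15].

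## 2. Graph formulation of subspace segmentation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\mathbf W_A$ consists of the columns indexed by $A$. The constants $c,C$, and those implied by $\lesssim$, are absolute. The letter $Z$, with or without indices, denotes a matrix of independent $\mathcal N(0,1)$ entries.

**Definition 2.1.** The matrix $\mathbf W$ is *admissible* if its indices are partitioned into *clusters* $I_1,\dots,I_M$ such that:

1. the spans $S_i$ of the clusters are nontrivial and *independent*, that is, $r:=\operatorname{rank}\mathbf W=\sum_i d_i$;
2. the data is *generic*, that is, $|I_i|>d_i$ and any $d_i$ columns in $I_i$ span $S_i$.

These are the hypotheses of [1, Theorem 3.7].

**Problem 1.** Given $\sigma>0$ and $\widetilde{\mathbf W}=\mathbf W+\sigma Z$, with $\mathbf W$ admissible, find the clusters.

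Let $\sigma_r$ be the smallest nonzero singular value of $\mathbf W$. Let $P$ be the orthogonal projector onto its row space. This is the shape interaction matrix of [2], and it carries the same information as the nonzero rows of $\operatorname{rref}(\mathbf W)$. For disjoint index sets put

$$g(A,B)=\sum_{i\in A,\ j\in B}P_{ij}^2 .$$

A *split* is a partition $(A,B)$ of one cluster into two nonempty sets. The following fact is standard.

**Proposition 2.2.** *We have $P_{ij}=0$ when $i,j$ lie in different clusters, and $g(A,B)>0$ for every split.*

**Proof.** By independence, $\ker\mathbf W$ is the direct sum of the kernels of the $\mathbf W_{I_i}$. This gives the first claim.

If $g(A,B)=0$ for a split of $I_i$, the row space decomposes along the split, so $\operatorname{rank}\mathbf W_A+\operatorname{rank}\mathbf W_B=d_i$. By genericity this sum is $\min(|A|,d_i)+\min(|B|,d_i)>d_i$, a contradiction. □

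**Definition 2.3.** For an index set $A$, let

$$\ell(A)=\sum_{j\in A}P_{jj},\qquad \nu(A)=(N-r)\,\ell(A)+r\,\bigl(|A|-\ell(A)\bigr).$$

The *margin* $\eta=\eta(\mathbf W)>0$ is defined by

$$\eta^2=\min\left\{\frac1N,\ \min_{\text{splits }(A,B)}\frac{g(A,B)}{\sqrt{\min(\nu(A),\nu(B))}}\right\}.\tag{1}$$

If $A$ were a cluster, it would have $\ell(A)$ pivot columns and $|A|-\ell(A)$ non-pivot columns. Thus $\nu(A)$ counts, within a factor of two, the entries of the non-pivot block of the echelon form that concern $A$. A $\chi^2$ statistic with $\nu$ degrees of freedom fluctuates on the scale $\sqrt\nu$, which explains the denominator in (1).

## 3. Subspace segmentation for noisy data

### 3.1. Main result

**Theorem 3.1.** *There is a randomized polynomial-time algorithm, with input $\widetilde{\mathbf W}$ and $\sigma$, with the following property. Suppose that $\mathbf W$ is admissible and*

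$$\tau:=\frac{\sigma}{\sigma_r}+\frac{\sigma^2\sqrt D}{\sigma_r^2}\ \leqslant\ \frac{c\,\eta(\mathbf W)}{\log^7N}.\tag{2}$$

*Then, with probability at least $1-1/N$, the algorithm returns*

1. *the number $M$ and the clusters $I_1,\dots,I_M$,*
2. *the dimensions $d_1,\dots,d_M$,*
3. *orthonormal bases of subspaces $\widehat S_i$ whose largest principal angles with $S_i$ have sine at most $C\sigma(\sqrt D+\sqrt N)/\sigma_r$.*

By Proposition 2.2, every matrix covered by [1, Theorem 3.7] satisfies (2) for all sufficiently small $\sigma$. Polynomial time means polynomially many arithmetic operations, Gaussian draws, singular value decompositions, and linear or semidefinite programs of polynomial size.

**Remark 3.2.** No single entry of $P$ across a split has to stand out from the noise. If both sides have size proportional to $N$, then $\sqrt\nu\lesssim N$. Condition (2) then asks only that the entries across this split have root mean square $\tau/\sqrt N$, up to logarithms.

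The proof is completed in Section 4.2, and (2) is assumed until then. In particular,

$$\tau\sqrt N\leqslant c/\log^7N.\tag{3}$$

"With high probability" means with failure probability at most $N^{-C}$, where $C$ can be made large by adjusting the other constants. Only polynomially many such events are used. Recall that an $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$.

### 3.2. Unbiased estimates of the projector

We will add up many very small entries, so even a small bias would be harmful.

**Definition 3.3.** A random vector or matrix $E$ is *$s$-subgaussian* if $\mathbb E\exp\langle E,Q\rangle\leqslant\exp(s^2\|Q\|_F^2/2)$ for all $Q$. A random matrix $X$ is an *$s$-sample* of $H$ if $X-H$ is $s$-subgaussian and $\|X-H\|\leqslant s\sqrt N$ always holds.

Replacing a centered Gaussian matrix by zero when its norm exceeds a threshold preserves its subgaussian bound. Indeed, by symmetry the exponential moment equals $\mathbb E\cosh\langle E,Q\rangle$, and the replacement cannot increase this quantity.

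**Lemma 3.4.** *Let $X_1,\dots,X_m$ be independent $s$-samples of $H_1,\dots,H_m$, where $\|H_k\|\leqslant1$ and $ms\sqrt N\leqslant1$. Then $X_1\cdots X_m$ is a $3ms$-sample of $H_1\cdots H_m$.*

**Proof.** We have

$$X_1\cdots X_m-H_1\cdots H_m=\sum_{k=1}^m H_1\cdots H_{k-1}(X_k-H_k)X_{k+1}\cdots X_m,\tag{4}$$

and $\|X_{k+1}\cdots X_m\|\leqslant(1+1/m)^m\leqslant3$. Hence the $k$th term has norm at most $3s\sqrt N$, and it is $3s$-subgaussian given $X_{k+1},\dots,X_m$. Integrate the exponential moment over $X_1,X_2,\dots$ in turn. □

Independent samples are obtained by *cloning*. If $X=H+\sigma Z$ and $\bar Z$ is the average of new matrices $Z_1,\dots,Z_J$, then the matrices $X+\sigma\sqrt J(Z_k-\bar Z)$ are jointly Gaussian and uncorrelated. They are therefore independent observations of $H$, each with noise variance $J\sigma^2$.

Put $q=\min(r,N-r)\geqslant1$. Let $\Pi=P$ if $r\leqslant N/2$, and $\Pi=\mathrm{Id}-P$ otherwise. Then $\Pi$ is a projector of rank $q$, and $\Pi_{ij}^2=P_{ij}^2$ for $i\ne j$. Set

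$$\lambda_j=\Pi_{jj}+q/N,\qquad m=\lceil C\log N\rceil .$$

**Algorithm 1** Estimates of $\Pi$.

1. Make two clones of $\widetilde{\mathbf W}$. Let the columns of $O$ be an orthonormal basis of the column space of the first.
2. Multiply the second by $O^\top$ and make $J=\lceil C\log^4N\rceil$ clones $X_1,\dots,X_J$ of the result. Their noise level is $\sigma_0=\sigma\sqrt{2J}$.
3. Let $r$ be the number of singular values of $X_1$ above $C\sigma_0\sqrt N$. From the truncated SVD $U_r\Sigma_rV_r^\top$ of $X_1$, form $T=\Sigma_r^{-1}U_r^\top$ and $s_0=C\sigma_0\|T\|$.
4. To form a *rough estimate*, multiply $m$ matrices of the form $\mathrm{Id}-(TX_a)^\top(TX_b)$ and add a new $s_0Z$. No clone is ever used twice. If $r\leqslant N/2$, subtract the result from $\mathrm{Id}$.
5. To form an *estimate* $R$, multiply $m$ new rough estimates.

Each estimate uses $2m^2$ clones. We choose $J$ large enough to supply the $O(\log^2N)$ estimates needed below.

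**Proposition 3.5.** *With high probability, Algorithm 1 finds $r$ correctly, and its estimates coincide with matrices that are independent $s$-samples of $\Pi$ given $O$ and $X_1$. Here $s\lesssim\tau\log^4N$ is a known number. Moreover, with high probability each estimate satisfies*

$$|R_{ij}-\Pi_{ij}|\lesssim s\sqrt{(\lambda_i+\lambda_j)\log N}\quad\text{for all }i,j.\tag{5}$$

**Proof.** *Preconditioning.* Write the first clone as $X_0=\mathbf W+\sqrt2\sigma Z_0$. Let the columns of $U$ be an orthonormal basis of the column space of $\mathbf W$. A unit vector $u$ in that space equals $\mathbf Wv$ with $\|v\|\leqslant1/\sigma_r$. Since $X_0v$ lies in the range of $O$,

$$\|O^\top u\|\geqslant\frac{\langle u,X_0v\rangle}{\|X_0v\|}\geqslant\frac{1-\sqrt2\sigma\|U^\top Z_0\|/\sigma_r}{1+\sqrt2\sigma\|Z_0\|/\sigma_r}\gtrsim\frac1{1+\sigma\sqrt D/\sigma_r}.$$

The last step uses (3) and the bounds $\|U^\top Z_0\|\lesssim\sqrt N$ and $\|Z_0\|\lesssim\sqrt D+\sqrt N$. Thus $O^\top\mathbf W$ has at most $N$ rows, has the same row space as $\mathbf W$, and has $r$th singular value $\gtrsim\sigma/\tau$.

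By (3), this singular value is much larger than $\sigma_0\sqrt N$. Hence Step 3 finds $r$, and $s_0\lesssim\tau\log^2N$. We condition on $O$ and $X_1$ from now on.

Put $W'=TO^\top\mathbf W$. The rows of $TX_1$ are orthonormal, so the singular values of $W'$ are within $s_0\sqrt N$ of $1$. After truncation of the noise, the matrices $TX_a$, $a\geqslant2$, are independent $s_0$-samples of $W'$. With high probability the truncation changes nothing.

*Rough estimates.* The matrix $H=\mathrm{Id}-W'^\top W'$ is the identity on $\ker\mathbf W$. On the row space it has norm at most $3s_0\sqrt N\leqslant1/2$.

Lemma 3.4, applied to $(TX_a)^\top/2$ and $TX_b/2$, shows that each factor in Step 4 is a $12s_0$-sample of $H$. The product of the factors is then a $36ms_0$-sample of $H^m$. Here and below, (3) supplies the size condition of the lemma.

The remaining bias $B=H^m-(\mathrm{Id}-P)$ satisfies

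$$\|B\|_F\leqslant\sqrt N\,(3s_0\sqrt N)^m\leqslant6N2^{-m}s_0 .$$

The laws of $B+s_0Z$ and $s_0Z$ are at total variation distance at most $\|B\|_F/s_0$. We may therefore couple $B+s_0Z$ to a centered Gaussian matrix that equals it with high probability, and then truncate. Consequently, the rough estimates coincide with high probability with independent $s_1$-samples of $\Pi$, where $s_1=Cms_0$.

*Final estimates.* Write $R=(\Pi+E_1)\cdots(\Pi+E_m)$. By Lemma 3.4, $R$ is an $s$-sample of $\Pi$ with $s=3ms_1\lesssim\tau\log^4N$.

To prove (5), fix $j$ and put $u_m=e_j$ and $u_{k-1}=(\Pi+E_k)u_k$. Then $\|u_k\|\leqslant3$, and $u_k$ is independent of $E_k$. In an orthonormal basis of the range of $\Pi$, each of the $q$ coordinates of $\Pi E_ku_k$ is $3s_1$-subgaussian. Since $\Pi u_{k-1}=\Pi u_k+\Pi E_ku_k$, with high probability

$$\|\Pi u_k\|\leqslant\sqrt{\Pi_{jj}}+Cms_1\sqrt{q\log N}\lesssim\sqrt{\lambda_j}\quad\text{for all }k,$$

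where we used (3). Also $\|u_{k-1}\|\leqslant\|\Pi u_k\|+\|u_k\|/2$. Hence $\|u_1\|\lesssim\sqrt{\lambda_j}+2^{-m}\lesssim\sqrt{\lambda_j}$. By (4),

$$R_{ij}-\Pi_{ij}=e_i^\top E_1u_1+\sum_{k\geqslant2}(\Pi e_i)^\top E_ku_k .$$

With high probability the first term is $\lesssim s_1\sqrt{\lambda_j\log N}$ in absolute value, and each other term is $\lesssim s_1\sqrt{\lambda_i\log N}$. This proves (5). □

We use one estimate to assign masses to the indices. By (3), (5) and $\lambda_j\geqslant1/N$, the number $R_{jj}+q/N$ lies in $[\lambda_j/2,2\lambda_j]$. Normalize these numbers to a probability vector $p$. Since $\sum_j\lambda_j=2q$,

$$\frac1{8N}\leqslant\frac{\lambda_j}{8q}\leqslant p_j\leqslant\frac{2\lambda_j}{q}.\tag{6}$$

We write $p(A)=\sum_{j\in A}p_j$.

### 3.3. Noisy Laplacians

A *query* takes two new estimates $R,R'$ and assigns the weight $R_{ij}R'_{ij}$ to each pair $i<j$. Let $\tilde g(A,B)$ be the total weight between $A$ and $B$. It is an unbiased estimate of $g(A,B)$, and it may be negative.

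Let $\mathcal X$ be a family of disjoint nonempty index sets, and let $\Phi\geqslant\sum_{a\in\mathcal X}\sqrt{p(a)}$. Define

$$\mu_a=\sqrt{p(a)}+\Phi\,p(a),\qquad \Delta=\operatorname{diag}(\mu_a)_{a\in\mathcal X}.\tag{7}$$

The Laplacian of $g$ on $\mathcal X$ is

$$L=\sum_{\{a,b\}\subset\mathcal X}g(a,b)L_{ab},\qquad L_{ab}=(e_a-e_b)(e_a-e_b)^\top.$$

Define $\widetilde L$ in the same way from $\tilde g$.

**Proposition 3.6.** *Let $t=Cs^2\sqrt{qN}\log^2N$ with $C$ sufficiently large. If $\mathcal X$ and $\Phi$ are chosen before the query, then with high probability*

$$\pm(\widetilde L-L)\preceq\tfrac14(L+t\Delta).\tag{8}$$

*In particular, for disjoint sets $A,B$ chosen before the query, with high probability*

$$|\tilde g(A,B)-g(A,B)|\leqslant\tfrac14g(A,B)+t\sqrt{p(A)}.\tag{9}$$

The proof uses two known results, in which $z$ is a standard Gaussian vector.

- *Talagrand's comparison theorem* ([16]; see [17, Section 8.6]). If $\xi$ is $1$-subgaussian and $\psi$ is a seminorm, then $\mathbb P\{\psi(\xi)>Cu\,\mathbb E\psi(z)\}\leqslant2e^{-u^2}$ for $u\geqslant1$.
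- *Gaussian matrix series* [18, Theorem 4.1.1]. For symmetric matrices $A_k$ of order at most $N$, we have $\mathbb E\|\sum_kz_kA_k\|\leqslant\sqrt{2\log(2N)}\,\|\sum_kA_k^2\|^{1/2}$.

**Proof of Proposition 3.6.** Write $R=\Pi+E$ and $R'=\Pi+E'$. Then

$$R_{ij}R'_{ij}-\Pi_{ij}^2=E_{ij}R'_{ij}+\Pi_{ij}E'_{ij}.$$

Let $\xi_{ab}$ and $\xi'_{ab}$ be the sums of these two terms over the pairs between $a$ and $b$.

By (6), $\lambda_i+\lambda_j\lesssim qNp_ip_j$. If $R'$ satisfies (5), the sum of $s^2(R'_{ij})^2$ over the same pairs is therefore at most

$$v_{ab}:=2s^2g(a,b)+\omega^2p(a)p(b),\qquad\omega^2=Cs^4qN\log N.$$

Different pairs $\{a,b\}$ involve disjoint entries. Hence, given such an $R'$, the vector $(\xi_{ab}/\sqrt{v_{ab}})$ is $1$-subgaussian. The vector $(\xi'_{ab}/\sqrt{v_{ab}})$ is $1$-subgaussian without conditioning.

Put $\Gamma=L+t\Delta$ and $A_{ab}=\sqrt{v_{ab}}\,\Gamma^{-1/2}L_{ab}\Gamma^{-1/2}$. The two quoted results give, with high probability,

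$$\|\Gamma^{-1/2}(\widetilde L-L)\Gamma^{-1/2}\|\lesssim\log N\,\Bigl\|\sum A_{ab}^2\Bigr\|^{1/2}.\tag{10}$$

Since $\Gamma\succeq t\Delta$,

$$\Gamma^{1/2}\Bigl(\sum A_{ab}^2\Bigr)\Gamma^{1/2}\preceq\frac1t\sum_{\{a,b\}}v_{ab}\Bigl(\frac1{\mu_a}+\frac1{\mu_b}\Bigr)L_{ab}.$$

As $\mu_a\geqslant(8N)^{-1/2}$, the first summand of $v_{ab}$ contributes at most $(Cs^2\sqrt N/t)L$. For the second, use $L_{ab}\preceq2(e_ae_a^\top+e_be_b^\top)$ and

$$\sum_bp(a)p(b)\Bigl(\frac1{\mu_a}+\frac1{\mu_b}\Bigr)\leqslant\sqrt{p(a)}+p(a)\sum_b\sqrt{p(b)}\leqslant\mu_a .$$

Its contribution is thus at most $(2\omega^2/t)\Delta$. Therefore

$$\Bigl\|\sum A_{ab}^2\Bigr\|\lesssim\frac{s^2\sqrt N}{t}+\frac{\omega^2}{t^2}.$$

With our choice of $t$, (10) gives (8).

For (9), take $\mathcal X=\{A,B\}$ and $\Phi=\sqrt2$, so that $\mu_A\leqslant3\sqrt{p(A)}$, and evaluate (8) at $e_A$. If either set is empty, (9) is trivial. □

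## 4. Subspace segmentation algorithm

### 4.1. Finding the components of the noisy graph

The algorithm maintains a partition of the indices into *cores* and *active blocks*. A core will hold more than half of the mass of its cluster. A *group* is a family of active blocks. For a group $\mathcal X$, write $\mu(\mathcal X)=\sum_{a\in\mathcal X}\mu_a$.

Given nonnegative weights $\hat g$ on the pairs of a group $\mathcal X$, the *sparsity* of a cut $(\mathcal Y,\mathcal X\setminus\mathcal Y)$ is

$$\frac{\hat g(\mathcal Y,\mathcal X\setminus\mathcal Y)}{\min(\mu(\mathcal Y),\mu(\mathcal X\setminus\mathcal Y))}.$$

The Leighton–Rao algorithm [19] finds, in polynomial time, a cut whose sparsity is at most $\beta=C\log N$ times the minimum.

Set $h=\lceil\log_2(6N)\rceil$ and $K=Ct\log^3N$, with $C$ sufficiently large. In particular $K\geqslant14t$.

**Algorithm 2** Segmentation.

Start with no cores and with every singleton active. Repeat the following *round*, at most $h$ times, while active blocks remain.

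1. Let $\Omega$ be the union of the active blocks. Put $\Phi=\sum_{a\text{ active}}\sqrt{p(a)}$ and define $\mu_a$ by (7). Place all active blocks in one group.
2. Make $h$ *passes*. In each pass, make a new query and treat every group $\mathcal X$ as follows.
   - (a) By semidefinite programming, find weights $\hat g\geqslant0$ on $\mathcal X$ whose Laplacian satisfies $\pm(\widetilde L-\widehat L)\preceq\frac12(\widehat L+t\Delta)$.
   - (b) Run the Leighton–Rao algorithm for $\hat g$. If its cut has sparsity below $4\beta t$, divide the group along the cut and repeat (b) on both parts.
3. Make a new query. For the union $Y$ of each final group, apply the first rule that fits.
   - (a) If $\tilde g(Y,F)>t\sqrt{p(Y)}$ for a core $F$, taken as it was at the start of the round, add $Y$ to that core.
   - (b) If $\tilde g(Y,\Omega\setminus Y)\leqslant\frac K2\sqrt{p(Y)}$, make $Y$ a new core.
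   - (c) Otherwise, make $Y$ an active block for the next round.

Return the cores.

The algorithm makes at most $h(h+1)$ queries. Every family and every pair of sets that it examines is fixed before the corresponding query. Thus, with high probability, (8) and (9) hold at all of their uses.

**Proposition 4.1.** *Suppose that (8) and (9) hold at all of their uses. Suppose also that, for every cluster $I$,*

$$g(A,I\setminus A)\geqslant K\sqrt{p(A)}\quad\text{whenever }A\subset I\text{ and }p(A)\leqslant p(I)/2.\tag{11}$$

*Then Algorithm 2 returns the clusters.*

The main step is the following lemma. It shows that Step 2 separates the clusters completely while cutting little true weight.

**Lemma 4.2.** *Suppose that each active block lies in one cluster and that (8) holds throughout Step 2. Then each set $Y$ in Step 3 lies in one cluster, and*

$$\sum_Yg(Y,\Omega\setminus Y)\lesssim t\,\Phi\log^3N.\tag{12}$$

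**Proof.** By (8), the true weights are feasible in Step 2(a), with room to spare. Comparing any feasible solution with them gives

$$\widehat L\preceq3L+2t\Delta,\qquad L\preceq3\widehat L+2t\Delta.\tag{13}$$

The total $\mu$-weight of the active blocks is at most $2\Phi\leqslant2\sqrt N$, and every $\mu_a$ is at least $(8N)^{-1/2}$.

For a cluster $I$, let $\mathcal X_I$ consist of the blocks of $\mathcal X$ contained in $I$. Define the *impurity*

$$\iota(\mathcal X)=\sum_I\min\bigl(\mu(\mathcal X_I),\mu(\mathcal X\setminus\mathcal X_I)\bigr).$$

The true weight between $\mathcal X_I$ and its complement is zero. Evaluating the first inequality of (13) at the indicator of either side gives

$$\hat g(\mathcal X_I,\mathcal X\setminus\mathcal X_I)\leqslant2t\min\bigl(\mu(\mathcal X_I),\mu(\mathcal X\setminus\mathcal X_I)\bigr).$$

Let $\mathcal Y$ range over the groups into which one pass divides $\mathcal X$. By the stopping rule, every cut of $\mathcal Y$ has sparsity at least $4t$. Since $\hat g\geqslant0$,

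$$4t\sum_{\mathcal Y}\iota(\mathcal Y)\leqslant\sum_I\sum_{\mathcal Y}\hat g(\mathcal Y_I,\mathcal Y\setminus\mathcal Y_I)\leqslant\sum_I\hat g(\mathcal X_I,\mathcal X\setminus\mathcal X_I)\leqslant2t\,\iota(\mathcal X).$$

Each pass therefore at least halves the total impurity. The impurity is initially at most $2\sqrt N$, and any positive value is at least $(8N)^{-1/2}$. After $h$ passes it is zero, which proves the first claim.

For (12), charge each cut made in Step 2(b) to its side of smaller $\mu$-weight. A block $a$ on that side pays at most $4\beta t\mu_a$. It is on the lighter side $O(\log N)$ times, because the weight of its group at least halves each time. Hence

$$\sum_{\mathcal Y}\hat g(\mathcal Y,\mathcal X\setminus\mathcal Y)\lesssim t\,\mu(\mathcal X)\log^2N.$$

Evaluate the second inequality of (13) at the indicator of each $\mathcal Y$ and sum. This gives the same bound for $g$. Finally, sum over all groups and all $h$ passes. A pair of blocks that ends in different groups is separated in exactly one pass, so (12) follows. □

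**Proof of Proposition 4.1.** We show by induction that every block and every core lies in one cluster, and that a core in cluster $I$ has mass greater than $p(I)/2$. The second property implies that a cluster contains at most one core.

By Lemma 4.2, each $Y$ in Step 3 lies in some cluster $I$. If a core $F$ lies in another cluster, then $g(Y,F)=0$, and (9) prevents rule (a) from adding $Y$ to $F$.

If rule (a) does not apply, (9) gives $g(Y,F)\leqslant3t\sqrt{p(Y)}$ for the core $F$ of $I$, if there is one. If rule (b) then applies, a second use of (9) gives

$$g(Y,I\setminus Y)\leqslant\Bigl(\frac43\Bigl(\frac K2+t\Bigr)+3t\Bigr)\sqrt{p(Y)}<K\sqrt{p(Y)}.$$

By (11), $p(Y)>p(I)/2$. This completes the induction.

If $Y$ remains active, (9) gives $g(Y,\Omega\setminus Y)\geqslant\frac K4\sqrt{p(Y)}$. By (12) and the choice of $K$, the value of $\Phi$ in the next round is at most

$$\frac4K\sum_Yg(Y,\Omega\setminus Y)\leqslant\frac\Phi2 .$$

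Initially $\Phi\leqslant\sqrt N$, and $\Phi\geqslant(8N)^{-1/2}$ whenever an active block exists. So none remains after $h$ rounds. The cores then cover all indices, each lies in one cluster, and no cluster contains two. Hence the cores are the clusters. □

### 4.2. Proof of Theorem 3.1

We verify (11). Put $\pi(A)=\sum_{j\in A}\Pi_{jj}$. For either choice of $\Pi$,

$$\nu(A)=(N-q)\pi(A)+q(|A|-\pi(A))\geqslant\max\bigl(N\pi(A)/2,\ q|A|\bigr).$$

By (6), it follows that $qNp(A)\leqslant2\bigl(N\pi(A)+q|A|\bigr)\leqslant6\nu(A)$. If $(A,B)$ is a split with $p(A)\leqslant p(B)$, then (1) gives

$$g(A,B)\geqslant\eta^2\sqrt{qN/6}\,\sqrt{p(A)}.$$

On the other hand,

$$K\lesssim s^2\sqrt{qN}\log^5N\lesssim\tau^2\sqrt{qN}\log^{13}N.$$

Thus (2) implies (11) when $c$ is small enough. Propositions 3.5, 3.6 and 4.1 now give part 1.

After padding with zeros, the row space of $\mathbf W_{I_i}$ lies in that of $\mathbf W$. The nonzero singular values of $\mathbf W_{I_i}$ are therefore at least $\sigma_r$. In the same way, those of $W'_{I_i}$ are at least $1-s_0\sqrt N$. Since $\|TX_1-W'\|\leqslant s_0\sqrt N<1/4$, exactly $d_i$ singular values of $(TX_1)_{I_i}$ exceed $1/2$. This gives part 2.

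Let $\widehat S_i$ be spanned by the first $d_i$ left singular vectors of $\widetilde{\mathbf W}_{I_i}$, and let $Q_i$ be the orthogonal projector onto it. Then

$$\|(\mathrm{Id}-Q_i)\mathbf W_{I_i}\|\leqslant\|(\mathrm{Id}-Q_i)\widetilde{\mathbf W}_{I_i}\|+\sigma\|Z\|\leqslant2\sigma\|Z\|.$$

Dividing by $\sigma_r$ gives part 3. □

## 5. Lower bound and comparison

### 5.1. Optimality of the condition on splits

The next theorem shows that the denominator in (1) has the right order for splits of every size.

**Theorem 5.1.** *Let $M\geqslant2$, and let $\mathbf W^\circ$ be an admissible matrix with orthonormal rows and clusters $A,B_1,\dots,B_M$. Suppose that each $B_j$ has $n$ points in dimension $d$, and that $A$ has $n_0$ points in dimension $d_0$, where $d_0\leqslant d$ and $n_0-d_0\leqslant n-d$.*

*For all sufficiently small $\sigma$ and every algorithm, regardless of its running time, there is an admissible $\mathbf W$ with $M$ clusters, one of which is $A\cup B_1$ or $A\cup B_2$, such that*

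$$\tau\leqslant CM^{1/4}\eta(\mathbf W)$$

*and the algorithm finds the clusters with probability at most $2/3$.*

**Proof.** The spans $S_A,S_{B_1},\dots,S_{B_M}$ are mutually orthogonal, because $P^\circ=\mathbf W^{\circ\top}\mathbf W^\circ$ is block diagonal. For $j=1,2$, let $\mathcal E_j$ be the space of matrices $G=G_1+G_2$ such that

- $G_1$ has columns in $S_A$ and rows in $\ker\mathbf W^\circ_{B_j}$;
- $G_2$ has columns in $S_{B_j}$ and rows in $\ker\mathbf W^\circ_A$.

Kernel vectors are padded with zeros. The dimension of $\mathcal E_j$ is

$$\nu_0=d_0(n-d)+d(n_0-d_0)\geqslant2.$$

Let $G$ be a centered isotropic Gaussian element of $\mathcal E_j$ with variance $x\sigma^2$ per coordinate, where $x=1/(4\sqrt{\nu_0})$. Put $\mathbf W=\mathbf W^\circ+G$.

*Admissibility.* The columns in $A\cup B_j$ lie in $S_A+S_{B_j}$, and the other columns are unchanged. Consider $d_0+k$ columns $A'\subset A$ and $d-k$ columns $B'\subset B_j$, with $k\geqslant0$. They form a basis of $S_A+S_{B_j}$ if $G_1=0$ and $G_2$ maps the $k$-dimensional space $\ker\mathbf W^\circ_{A'}$ onto a complement of $\operatorname{span}\mathbf W^\circ_{B'}$ in $S_{B_j}$. Their determinant is therefore a nonzero polynomial in $G$. The case $k<0$ is symmetric. Almost surely, then, $\mathbf W$ is admissible and has $A\cup B_j$ as a cluster.

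*Margin.* The Chernoff and Markov inequalities for $\chi^2_{\nu_0}$ show that, with probability at least $0.96$,

$$\tfrac1{100}\leqslant\frac{\|G\|_F^2}{x\sigma^2\nu_0}\leqslant100.\tag{14}$$

Assume (14) and let $\sigma\to0$. Since $\mathbf W\mathbf W^\top=\mathrm{Id}+GG^\top$, we have $\sigma_r\geqslant1$, $\tau\leqslant2\sigma$, and

$$P=P^\circ+\mathbf W^{\circ\top}G+G^\top\mathbf W^\circ+O(\|G\|^2).$$

The $(A,B_j)$ blocks of the two linear terms are orthogonal, with Frobenius norms $\|G_1\|_F$ and $\|G_2\|_F$. Hence

$$g(A,B_j)=(1+o(1))\|G\|_F^2\gtrsim\sigma^2\sqrt{\nu_0}.$$

Moreover, $\nu(A)\to(N-r)d_0+r(n_0-d_0)\leqslant(M+1)\nu_0$. Every other split divides a cluster of $\mathbf W^\circ$, so its weight has a positive limit. For small $\sigma$ we obtain $\eta^2\gtrsim\sigma^2/\sqrt M$, uniformly under (14).

*Indistinguishability.* Averaged over $G$, the observation differs in law from $\mathbf W^\circ+\sigma Z$ only by a variance factor $1+x$ on $\mathcal E_j$. The Kullback–Leibler divergence is

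$$\frac{\nu_0}2\bigl(x-\log(1+x)\bigr)\leqslant\frac{\nu_0x^2}4=\frac1{64}.$$

By Pinsker's inequality, the laws for $j=1$ and $j=2$ are at total variation distance less than $0.18$. Their correct partitions differ. For one of them the success probability is therefore at most $0.59$. Conditionally on (14), it is at most $0.59/0.96<2/3$. Some $G$ satisfying (14) gives the required $\mathbf W$. □

### 5.2. Clusters with the minimal number of points

Let $d\geqslant2$, and take two orthogonal $d$-dimensional subspaces of $\mathbb R^{2d}$. In each, take the $n=d+1$ unit vertices of a regular simplex centered at the origin. Then $\sigma_r^2=n/d$, and on each cluster $P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/n$. Thus

$$g(A,B)=|A||B|/n^2,\qquad\nu(A)\leqslant4|A|,\qquad\eta^2\geqslant1/(4n).$$

Theorem 3.1 applies when the typical noise length per point, $\sigma\sqrt{2d}$, is at most $c/\log^7N$. This remains true after any linear change of coordinates with bounded norm and bounded inverse, since $\eta$ does not change.

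Each vertex has inner product $-1/d$ with the others. The inradius used in [7,8] is therefore at most $1/d$. The theorem of [7] for deterministic data with random noise, and the exact clustering theorem of [8], both require noise length $O(1/d)$ here.

No analysis for arbitrary bounded noise can do better if it covers all admissible data. Fix $j\in I_1$, and let $P'$ project onto the orthogonal complement of the indicators of $I_1\setminus\{j\}$ and $I_2\cup\{j\}$. The matrix $\mathbf W$ maps these indicators to $-w_j$ and $w_j$. Hence $\mathbf W-\mathbf WP'$ has columns of length at most $1/d$, and operator norm at most $\sqrt{2/d}<\sigma_r$. The kernel of $\mathbf WP'$ is thus spanned by the two indicators. So $\mathbf WP'$ is admissible and has different clusters.

### 5.3. Limitations

Cloning requires Gaussian noise of known variance. The power of the logarithm in (2) has not been optimized.

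Theorem 5.1 concerns well-conditioned data and small noise, and it leaves a factor $M^{1/4}$ when $M$ grows. We have not shown that the term $1/N$ in (1) is always needed. Removing it would increase $\eta$ by at most a factor $q^{1/4}$, because some singleton split has weight at most $q/N$ and every nonempty set has $\nu\geqslant q$. This factor is a constant for a bounded number of minimally sampled clusters.
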